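# Failure of Strong Convergence of a Projection Method for Linear Variational Inequality and Fixed Point Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

The method of Wang, Li, and Kou combines the Solodov–Svaiter projection step with a nonexpansive mapping and converges weakly. We show that it need not converge strongly even when there is no constraint, the monotone mapping is a compact skew linear operator, and the nonexpansive mapping is a bilateral shift. For unconstrained problems with bounded linear data, we determine exactly the compact sets $\Sigma$ such that strong convergence is guaranteed whenever the modulus of the skew part of the monotone mapping has its spectrum in $\Sigma$.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$, let $f$ be monotone and Lipschitz continuous, and let $S:\Omega\to\Omega$ be nonexpansive with fixed point set $F(S)$. Write $\Omega^*$ for the set of points $x^*\in\Omega$ satisfying

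$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1}$$

To find a point of $F(S)\cap\Omega^*$, Nadezhkina and Takahashi [1] inserted $S$ into the extragradient method. Wang, Li, and Kou [2] did the same with the projection method of Solodov and Svaiter [3]. Their Algorithm A has parameters $\gamma,\delta\in(0,1)$ and $\{\alpha_k\}\subset(a,b)$, where $0<a<b<1$. It computes

$$y_k=P_\Omega(x_k-f(x_k)),\qquad z_k=x_k-\eta_k(x_k-y_k),\tag{2}$$

where $\eta_k$ is the largest of $1,\gamma,\gamma^2,\dots$ for which $\langle f(z_k),x_k-y_k\rangle\ge\delta\|x_k-y_k\|^2$, and then

$$t_k=P_{H_k}(x_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)St_k,\tag{3}$$

where $H_k=\{x\in\Omega\mid\langle f(z_k),x-z_k\rangle\le0\}$. Theorem 9 of [2] gives weak convergence of $\{x_k\}$, $\{y_k\}$, and $\{t_k\}$ when $F(S)\cap\Omega^*\ne\emptyset$.

For nonlinear data one cannot expect more. With $f=0$, (3) is the Krasnoselskii–Mann iteration, which may converge only weakly [4]. There are also nonlinear counterexamples for the proximal point method [5], alternating projections [6], and the Douglas–Rachford method for normal cones [7].

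For linear data, strong convergence is the rule. Baillon, Bruck, and Reich [8] proved it for the Krasnoselskii–Mann iteration with a constant parameter, and variable parameters were treated in [9, 10]. These results cover the method of [1] with a constant admissible step size when $\Omega=H$ and $f,S$ are linear. The closest linear counterexamples that we know are the products of projections of Paszkiewicz, Kopecká, and Müller [11–13]. In those, the order of the factors is chosen by the author of the example and not by an algorithm.

We show that Algorithm A is an exception to the rule. Throughout our results, $\Omega=H$ and $f,S$ are bounded and linear. For a compact set $\Sigma\subset[0,\infty)$, put

$$\rho_n=\min\{s\in\Sigma\cup\{1\}\mid s\ge2^{-2^n}\},\qquad n\ge0.\tag{4}$$

- If $\sum\rho_n<\infty$, there is a compact skew $f$ with singular values in $\Sigma$ such that, with $S$ the bilateral shift of infinite multiplicity and for every choice of parameters, some starting point gives iterates that converge weakly to $0$ and keep almost all of their norm.
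- If $\sum\rho_n=\infty$, convergence is strong for every $S$ and every monotone $f$ such that the modulus of its skew part has spectrum in $\Sigma$.

Convergence is also strong when $f$ and $S$ commute. Thus neither ingredient of Algorithm A fails alone on such data; the failure comes from combining them.

The example carries a vector to infinity in stages with summable errors, as in [6, 11–13]. It uses the Golay–Rudin–Shapiro recursion [14, 15] and a standard dilation argument [16]. The main new point is that the step lengths, which the algorithm computes itself, can be prescribed on average through the starting point.

Section 2 collects basic estimates, and Section 3 contains the example. Section 4 proves the strong convergence results and treats Algorithm B of [2].

## 2. Preliminary and Basic Results

From now on $\Omega=H$, $f=A$ is a bounded linear monotone operator with $\|A\|\le L$, $L>0$, and $S$ is linear and nonexpansive. Put

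$$B=I-S,\qquad\beta_k=1-\alpha_k,\qquad Z=F(S)\cap\Omega^*=\ker A\cap\ker B.$$

The skew part of an operator $T$ is $(T-T^*)/2$, and $|T|=(T^*T)^{1/2}$. We call $T$ skew if $T^*=-T$. The letter $C$ denotes constants that may change from line to line.

In this setting, (2) and (3) become

$$z_k=x_k-\eta_kAx_k,\qquad\langle Az_k,Ax_k\rangle\ge\delta\|Ax_k\|^2,\tag{5}$$

$$t_k=x_k-\lambda_kAz_k,\qquad\lambda_k=\eta_k\frac{\langle Az_k,Ax_k\rangle}{\|Az_k\|^2},\qquad x_{k+1}=\alpha_kx_k+\beta_kSt_k.\tag{6}$$

The algorithm in [2] stops when $Ax_k=0$. We let it continue in that case, with $\eta_k=\lambda_k=1$. In our example this case never occurs.

If $A$ is skew, then $\langle A^2x,Ax\rangle=0$. Hence $\eta_k=1$, and whenever $Ax_k\ne0$,

$$t_k=x_k-\lambda_k(A-A^2)x_k,\qquad\lambda_k=\frac{\|Ax_k\|^2}{\|Ax_k\|^2+\|A^2x_k\|^2}.\tag{7}$$

**Definition 1.** A compact set $\Sigma\subset[0,\infty)$ is *sparse* if the numbers (4) satisfy $\sum_n\rho_n=\infty$.

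A set is sparse if its positive elements do not accumulate at $0$. Otherwise it needs very long gaps to be sparse. For example, let $\Sigma=\{0\}\cup\{1/N_i\}$ with $N_1=2$. This set is sparse if $N_{i+1}=2^{2^{N_i}}$, and it is not sparse if $N_{i+1}=2^{N_i}$.

Our estimates use the nonnegative quadratic form

$$q(x)=\|Ax\|^2+\langle Ax,x\rangle+\langle Bx,x\rangle.\tag{8}$$

**Lemma 2.** *For $T\in\{A,A^*,B,B^*\}$ one has $\|Tx\|^2\le Cq(x)$. In particular, $Z=\{x\mid q(x)=0\}$, and the ranges of $A$ and $B$ lie in $Z^\perp$.*

*Proof.* The inequality $\|Sx\|\le\|x\|$ says that $\|Bx\|^2\le2\langle Bx,x\rangle$. For a positive semidefinite self-adjoint $M$ one has $\|Mx\|^2\le\|M\|\langle Mx,x\rangle$. Apply this to $A+A^*$ and $B+B^*$, and write $T^*=(T+T^*)-T$. □

**Lemma 3.** *The numbers $\eta_k,\lambda_k$ lie in a compact subset of $(0,\infty)$, the sequence $\{\|x_k\|\}$ is nonincreasing, and $\sum_kq(x_k)<\infty$.*

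*Proof.* The test in (5) holds for every trial step at most $(1-\delta)/L$, so $\eta_k\ge\min\{1,\gamma(1-\delta)/L\}$. Also $\delta\|Ax_k\|\le\|Az_k\|\le(1+L)\|Ax_k\|$. Hence $\eta_k\delta/(1+L)^2\le\lambda_k\le1/\delta$.

Since $\langle Az_k,t_k-z_k\rangle=0$, we have

$$\begin{aligned}\|t_k\|^2&=\|x_k\|^2-\lambda_k^2\|Az_k\|^2-2\lambda_k\langle Az_k,z_k\rangle,\\ \|x_{k+1}\|^2&=\alpha_k\|x_k\|^2+\beta_k\|t_k\|^2-\beta_k\big(2\langle Bt_k,t_k\rangle-\|Bt_k\|^2\big)-\alpha_k\beta_k\|x_k-St_k\|^2.\end{aligned}$$

Every subtracted term is nonnegative. So $\|x_k\|$ is nonincreasing and these terms are summable. The bound $\|Bt_k\|\le\|t_k-x_k\|+\|x_k-St_k\|$ gives $\sum\|Bt_k\|^2<\infty$, and then $\sum\langle Bt_k,t_k\rangle<\infty$.

Finally, the square root of each term of $q$ is a continuous seminorm, and $\|x_k-z_k\|+\|x_k-t_k\|\le C\|Az_k\|$. Thus $\sum q(x_k)<\infty$. □

## 3. An Example and Its Convergence Analysis

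Fix a compact set $\Sigma\subset[0,\infty)$ that is not sparse. Since $\rho_n\to0$, it contains $0$ and two numbers $0<\sigma_2<\sigma_1\le1/2$. Put

$$\mu_i=\frac1{1+\sigma_i^2},\qquad\Delta=\frac{\mu_2-\mu_1}3,\qquad\Lambda=[\mu_1+\Delta,\mu_2-\Delta],\qquad s_k=\sum_{i<k}\beta_i.$$

Let $\mathbf e=(1,0)\in\mathbb R^2$, let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $E=\ell^2(\mathbb Z;\mathbb R^2)$. On every space $\ell^2(\mathbb Z;X)$, the letter $S$ now denotes the shift $(Sx)(n)=x(n-1)$. For $i=1,2$, define a skew operator $A_i$ on $E$ by

$$(A_ix)(0)=\sigma_iJx(0),\qquad(A_ix)(n)=0\quad(n\ne0).$$

First we show that $A_1$ and $A_2$ allow us to control the steps $\lambda_k$.

**Lemma 4.** *Let $A_0$ be a skew operator on a Hilbert space $H_0$ with $\|A_0\|\le1/2$, and let $S_0$ be linear and nonexpansive on $H_0$. Apply Algorithm A to $A=A_0\oplus A_1\oplus A_2$ and $S_0\oplus S\oplus S$, and write $x_k=(x_k^{(0)},x_k^{(1)},x_k^{(2)})$. Then $\|x_k^{(0)}\|$ is nonincreasing, and*

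$$\sum_k\beta_k\big(\|A_0x_k^{(0)}\|^2+\|A_0^2x_k^{(0)}\|^2\big)\le2\mathcal D,\qquad\mathcal D:=\|x_0^{(0)}\|^2-\lim_k\|x_k^{(0)}\|^2.\tag{9}$$

*Moreover, given $x_0^{(0)}\in H_0$, $\{u_k\}\subset\Lambda$, and $\varepsilon>0$, one can choose $x_0^{(1)},x_0^{(2)}\in E$ so that, for all $k$, $Ax_k\ne0$ and*

$$\Big|\sum_{i<k}\beta_i(\lambda_i-u_i)\Big|\le C\sqrt{k+1},\qquad\|x_0^{(1)}\|^2+\|x_0^{(2)}\|^2\le C(\varepsilon^2+\mathcal D).\tag{10}$$

*Here $C$ depends only on $\sigma_1,\sigma_2$.*

*Proof.* Put $d_{k,i}=\|A_ix_k^{(i)}\|^2+\|A_i^2x_k^{(i)}\|^2$. Since $\|A\|\le1/2$, we have $\lambda_k\in[4/5,1]$ and $\|A_0x_k^{(0)}\|^2\ge\frac45d_{k,0}$. Therefore

$$\|t_k^{(0)}\|^2=\|x_k^{(0)}\|^2-2\lambda_k\|A_0x_k^{(0)}\|^2+\lambda_k^2d_{k,0}\le\|x_k^{(0)}\|^2-\tfrac35d_{k,0}.$$

Convexity of the squared norm gives the monotonicity and (9).

*Step 1: a random walk.* For $i=1,2$ and $n\le0$,

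$$x_{k+1}^{(i)}(n)=\alpha_kx_k^{(i)}(n)+\beta_kx_k^{(i)}(n-1),\tag{11}$$

regardless of $\lambda_k$. Thus $x_k^{(i)}(0)=\mathbb E\,x_0^{(i)}(-X_k)$, where $X_k$ is a sum of independent Bernoulli variables with means $\beta_0,\dots,\beta_{k-1}$. The mean of $X_k$ is $s_k$, and its variance is at most $s_k$. Almost surely the walk leaves each $n\ge0$ exactly once, so

$$\sum_k\beta_k\mathbb P(X_k=n)=1.\tag{12}$$

Fix an integer $Q$ with $68Q^{-1/3}\le\Delta/4$. For $m\ge0$, put

$$N_m=\mathbb Z\cap[Qm^2,Q(m+1)^2),\qquad I_m=\{k\mid Qm^2\le s_k<Q(m+1)^2\}.$$

The set $N_m$ has $\nu_m=Q(2m+1)$ elements, and $|\sum_{k\in I_m}\beta_k-\nu_m|\le1$.

For $k\in I_m$, let $\pi_k=\mathbb P(X_k\notin N_m)$. The variance of $X_k$ is at most $\nu_m^2/Q$. By Chebyshev's inequality, $\pi_k\le Q^{-1/3}$ unless $s_k$ is within $Q^{-1/3}\nu_m$ of $Qm^2$ or $Q(m+1)^2$. The exceptional indices have total $\beta$-weight at most $2Q^{-1/3}\nu_m+2$. This proves the first inequality below, and the second follows from it by (12):

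$$\sum_{k\in I_m}\beta_k\pi_k\le6Q^{-1/3}\nu_m,\qquad\sum_{k\notin I_m}\beta_k\mathbb P(X_k\in N_m)\le7Q^{-1/3}\nu_m.\tag{13}$$

*Step 2: the starting points.* Let $\xi=\{\xi_m\}$ be a real sequence with $\sum\nu_m\xi_m^2<\infty$, and write $\xi_m^\pm$ for the positive and negative parts. Let $x_0^{(1)},x_0^{(2)}$ vanish at the positive integers. For $n\in N_m$, set

$$x_0^{(1)}(-n)=\frac{\xi_m^-+\varepsilon1_{\{n=0\}}}{\sqrt{\sigma_1^2+\sigma_1^4}}\,\mathbf e,\qquad x_0^{(2)}(-n)=\frac{\xi_m^+}{\sqrt{\sigma_2^2+\sigma_2^4}}\,\mathbf e.$$

Then

$$\sqrt{d_{k,1}}=\varepsilon\mathbb P(X_k=0)+\sum_l\mathbb P(X_k\in N_l)\xi_l^-,\qquad\sqrt{d_{k,2}}=\sum_l\mathbb P(X_k\in N_l)\xi_l^+.\tag{14}$$

In particular, $Ax_k\ne0$. Since $X_k\le k$, induction shows that each $\lambda_k$ is a continuous function of finitely many coordinates of $\xi$. The same is therefore true of

$$\Psi_m(\xi)=\sum_{k\in I_m}\beta_k(\lambda_k-u_k).$$

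*Step 3: an a priori bound.* We claim that if $\xi_m\Psi_m(\xi)\le0$ for all $m$, then

$$\sum_m\nu_m\xi_m^2\le\frac{32}\Delta(\varepsilon^2+\mathcal D).\tag{15}$$

Suppose that $\xi_m>0$. Then $\Psi_m\le0$, so $\sum_{k\in I_m}\beta_k(\mu_2-\lambda_k)\ge\Delta\nu_m/2$. By (7),

$$\mu_2-\lambda_k\le\frac{d_{k,0}+d_{k,1}}{d_{k,0}+d_{k,1}+d_{k,2}}.$$

For $k\in I_m$, either $\pi_k\ge1/2$ or, by (14), $d_{k,2}\ge\xi_m^2/4$. In both cases, (14) and Jensen's inequality give

$$\xi_m^2(\mu_2-\lambda_k)\le2\pi_k\xi_m^2+4d_{k,0}+8\varepsilon^2\mathbb P(X_k=0)+8\sum_{l\ne m}\mathbb P(X_k\in N_l)\xi_l^2.$$

If $\xi_m<0$, the same argument applies with $\lambda_k-\mu_1$ in place of $\mu_2-\lambda_k$ and with $d_{k,1},d_{k,2}$ exchanged. Multiply by $\beta_k$ and sum over $k\in I_m$ and over $m$. By (9), (12), and (13),

$$\frac\Delta2\sum_m\nu_m\xi_m^2\le68Q^{-1/3}\sum_m\nu_m\xi_m^2+8\mathcal D+8\varepsilon^2.$$

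This proves (15).

*Step 4: solving $\Psi=0$.* Choose $\varrho>0$ with $\varrho^2>32(\varepsilon^2+\|x_0^{(0)}\|^2)/\Delta$. Let $\mathcal C_p$ be the cube of sequences with $|\xi_m|\le\varrho$ for $m<p$ and $\xi_m=0$ for $m\ge p$. By Brouwer's theorem, some $\xi\in\mathcal C_p$ is the coordinatewise projection of $\xi-\Psi(\xi)$ onto $\mathcal C_p$.

This $\xi$ satisfies $\xi_m\Psi_m(\xi)\le0$ for all $m$. So (15) gives $|\xi_m|<\varrho$, and hence $\Psi_m(\xi)=0$ for $m<p$.

Let $p\to\infty$ along a subsequence for which every coordinate converges. The limit satisfies $\sum\nu_m\xi_m^2<\infty$ by Fatou's lemma, and $\Psi_m(\xi)=0$ for all $m$. Applying (15) to the limit gives the second part of (10). For $k\in I_m$, the sum in the first part has modulus at most $\nu_m+1$, and $Qm^2\le k$. This gives the first part. □

Now we construct $A_0$. Averaging with a shift destroys a flat pulse of length $T$ in about $T^2$ steps. The operator $A_0$, driven by suitable steps, will stretch the pulse to length about $T^{6/5}$ long before that happens.

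**Construction.** *Step 0: scales.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $T_1\ge2^{60}$ be a power of $2$, let $T_{j+1}$ be the largest power of $2$ not exceeding $T_j^{6/5}$, and put $\ell_j=T_j^{19/20}$. Then $T_{j+1}\ge T_j^{11/10}\ge8T_j$. Take $T_1$ so large that

$$\ell_1^{-1/2}\le\sigma_2,\qquad\frac{2\pi}\Delta\|\chi'\|_\infty\sum_j\ell_j^{-1/2}\le1.\tag{16}$$

Let $\omega_j=\min\{s\in\Sigma\mid s\ge\ell_j^{-1/2}\}$, so that $\omega_j\le1/2$. For each $n$, at most eight indices satisfy $2^{2^n}\le\ell_j^{1/2}<2^{2^{n+1}}$, and for these $\omega_j\le\rho_n$. Hence

$$\sum_j\omega_j<\infty.\tag{17}$$

*Step 1: unitary convolutions.* On $E$, let $W=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ act pointwise, and let $\Pi_T$ shift the second coordinate by $T$ sites to the right. Define the unitary operators

$$R_j=(\Pi_{T_{j+1}/2}W)\cdots(\Pi_{2T_j}W)(\Pi_{T_j}W),\qquad U_j=R_j\cdots R_1,\qquad U_0=I.$$

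They commute with $S$. For $i\le j$, the operator $U_jU_i^{-1}$ moves supports only to the right, by at most $T_{j+1}$. Its inverse moves them only to the left, by at most the same amount.

The matrix $W$ sends each signed coordinate vector to a vector $2^{-1/2}(\pm1,\pm1)$, and $\Pi_T$ separates the two entries. By induction, there are unit vectors $v_{j,m}\in\mathbb R^2$ such that, for every scalar sequence $h\in\ell^2(\mathbb Z)$,

$$R_j(h\mathbf e)=\Big(\frac{T_j}{T_{j+1}}\Big)^{1/2}\sum_{0\le m<T_{j+1}/T_j}h(\cdot-mT_j)\,v_{j,m}.\tag{18}$$

*Step 2: the operator.* For $\zeta\in\mathbb R$, put

$$\Phi_j(\zeta)=\frac{2\pi}\Delta\chi\Big(\frac{\zeta-3T_{j+1}}{\ell_j}\Big),\qquad V_j=\Phi_j'\ge0.$$

We also regard $V_j$ as a multiplication operator on $E$. Let $D_j\subset E$ be the finite-dimensional space of sequences supported in $[3T_{j+1},3T_{j+1}+\ell_j]$, and let $D=\bigoplus_jD_j$. Define $M:E\to D$ and $A_D:D\to D$ by

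$$Mw=\big(\omega_j^{-1/2}V_j^{1/2}U_jw\big)_j,\qquad A_D=\bigoplus_j\omega_jJ.$$

By (16), $\|M\|\le1$. Let $H_0=E\oplus\ell^2(\mathbb Z;D)$, and let $S_0=S$ be the shift on $H_0$. Define an isometry $\Gamma:D\to H_0$ by $\Gamma d=(M^*d,\tilde d)$, where $\tilde d(0)=(I-MM^*)^{1/2}d$ and $\tilde d(n)=0$ for $n\ne0$. Finally, put

$$A_0=\Gamma A_D\Gamma^*.$$

This operator is compact and skew, and its nonzero singular values are the $\omega_j$.

Suppose that $x_0^{(0)}=(w_0,0)$. By induction, the second component of $x_k^{(0)}$ vanishes at all $n\le0$. So $\Gamma^*x_k^{(0)}=Mw_k$, where $w_k\in E$ is the first component. Consequently,

$$w_{k+1}=\alpha_kw_k+\beta_kS(w_k-\lambda_kGw_k),\qquad G=\sum_jU_j^{-1}V_j(J+\omega_j)U_j,\tag{19}$$

$$\|A_0x_k^{(0)}\|^2=\sum_j\omega_j\|V_j^{1/2}U_jw_k\|^2.\tag{20}$$

*Step 3: comparison pulses.* Let

$$h_j(\zeta)=\chi(\zeta/\ell_j-1)\,\chi((T_j-\zeta)/\ell_j-1).$$

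This function vanishes outside $(\ell_j,T_j-\ell_j)$ and equals $1$ on $[2\ell_j,T_j-2\ell_j]$. Since $\Lambda$ has length $\Delta$, we can choose $\kappa_{j,m}\in\Lambda$ with $\exp(-2\pi\kappa_{j,m}J/\Delta)v_{j,m}=\mathbf e$. Define

$$Y_j(s,\zeta)=T_{j+1}^{-1/2}\sum_{0\le m<T_{j+1}/T_j}h_j(\zeta-s-mT_j)\exp\big(-\kappa_{j,m}\Phi_j(\zeta)J\big)v_{j,m}.\tag{21}$$

Write $Y_j(s)\in E$ for the restriction of $Y_j(s,\cdot)$ to $\mathbb Z$, and put

$$\phi_j(s)=U_j^{-1}Y_j(s),\qquad\psi_j(s)=U_j^{-1}V_jJY_j(s).$$

In the rest of this section, constants depend only on $\sigma_1,\sigma_2,\chi$, and $b$.

**Lemma 5.** *The following statements hold.*

1. *$Y_j(s,\cdot)$ vanishes outside $(s,s+T_{j+1})$, and $|Y_j|\le T_{j+1}^{-1/2}$. The partial derivatives of $Y_j$ of order $i\le2$ are bounded by $C\ell_j^{-i}T_{j+1}^{-1/2}$. Also $1-CT_j^{-1/20}\le\|\phi_j(s)\|^2\le1$.*
2. *For each $s$ there is $\kappa_j(s)\in\Lambda$ such that $(\partial_s+\partial_\zeta)Y_j=-\kappa_j(s)V_jJY_j$.*
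3. *If $6T_j\le s\le6T_{j+1}+1$ and $i\ge1$, $i\ne j$, then $U_i\phi_j(s)$ and $U_i\psi_j(s)$ vanish on $[3T_{i+1},4T_{i+1}]$.*
4. *If $6T_{j+1}\le s\le6T_{j+1}+1$, then $\|\phi_{j+1}(s)-\phi_j(s)\|\le CT_j^{-1/40}$.*

*Proof.* The summands in (21) have disjoint supports. Moreover, $|Y_j(s,n)|=T_{j+1}^{-1/2}$ at all but $O(\ell_jT_{j+1}/T_j)$ integers $n$ of $(s,s+T_{j+1})$. This gives statement 1.

The supports of the summands are separated by gaps of length $2\ell_j$. So for each $s$, at most one of them meets the support of $V_j$. Differentiating (21) gives statement 2.

By (18),

$$\phi_j(s)=U_{j-1}^{-1}\big(T_j^{-1/2}h_j(\cdot-s)\mathbf e\big)+U_j^{-1}r_j(s),\tag{22}$$

where $r_j(s)$ is supported in $[3T_{j+1},\infty)$ and is zero for $s\le2T_{j+1}$.

For statement 3, first let $i<j$. The images under $U_i$ of the two terms in (22) are supported in $[5T_j,\infty)$ and $[2T_{j+1},\infty)$. The latter interval also contains the support of $U_i\psi_j(s)$. Both intervals lie to the right of $4T_{i+1}$. Now let $i>j$. Then $Y_j(s)$ vanishes beyond $7T_{j+1}+1\le T_{i+1}$, so $U_i\phi_j(s)$ and $U_i\psi_j(s)$ vanish beyond $2T_{i+1}$.

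For statement 4, note that $\Phi_j=2\pi/\Delta$ on the support of $Y_j(s)$, and that $r_{j+1}(s)=0$. Hence

$$U_j\phi_j(s)=T_{j+1}^{-1/2}\sum_mh_j(\cdot-s-mT_j)\mathbf e,\qquad U_j\phi_{j+1}(s)=T_{j+1}^{-1/2}h_{j+1}(\cdot-s)\mathbf e.$$

These sequences differ at $O(\ell_jT_{j+1}/T_j+\ell_{j+1})$ sites, by at most $T_{j+1}^{-1/2}$ at each. □

**Theorem 6.** *Let $\Sigma\subset[0,\infty)$ be compact and not sparse. Let $\Omega=H=\ell^2(\mathbb Z;\ell^2)$, and let $S$ be the shift, so that $F(S)\cap\Omega^*=\{0\}$ for every linear $f$. There is a compact skew operator $f=A$, with $\|A\|\le1/2$ and with the spectrum of $|A|$ in $\Sigma$, that has the following property.*

*For all admissible $\gamma,\delta,\{\alpha_k\}$ and every $\epsilon\in(0,1)$, there is $x_0\ne0$ such that Algorithm A never stops, $\{x_k\}$, $\{y_k\}$, $\{t_k\}$ converge weakly to $0$, and*

$$\|x_k\|\ge(1-\epsilon)\|x_0\|,\quad\forall k.\tag{23}$$

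*None of the three sequences has a strongly convergent subsequence.*

*Proof.* Take $A=A_0\oplus A_1\oplus A_2$ on $H_0\oplus E\oplus E$. We identify this space with $\ell^2(\mathbb Z;\ell^2)$ in a way that preserves the shift.

Fix $j_0\ge1$ and put $\bar s_k=6T_{j_0}+s_k$. For $j\ge j_0$, let $k_j$ be the first index with $\bar s_k\ge6T_j$. Then $k_{j_0}=0$ and $k_j\le CT_j$. Put

$$u_k=\kappa_j(\bar s_k)\quad(k_j\le k<k_{j+1}),\qquad x_0^{(0)}=(\phi_{j_0}(6T_{j_0}),0).$$

Choose $x_0^{(1)},x_0^{(2)}$ by Lemma 4, with $\varepsilon=1/j_0$. Then $Ax_k\ne0$ and $\|w_k\|\le1$ for all $k$.

First we estimate one iteration. Fix $j\ge j_0$ and $k_j\le k<k_{j+1}$. By (19), for every $v\in E$,

$$\langle w_{k+1},v\rangle=\langle w_k,\;v+\beta_k(S^{-1}v-v)-\beta_k\lambda_kG^*S^{-1}v\rangle.$$

If $v$ is $\phi_j(\bar s_{k+1})$ or $\psi_j(\bar s_{k+1})$, then by Lemma 5(3) only the $j$th term of $G^*$ acts on $S^{-1}v$. Therefore

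$$\langle w_{k+1},\phi_j(\bar s_{k+1})\rangle-\langle w_k,\phi_j(\bar s_k)\rangle=\langle U_jw_k,\Xi_k\rangle,$$

where

$$\begin{aligned}\Xi_k(n)={}&Y_j(\bar s_{k+1},n)-Y_j(\bar s_k,n)+\beta_k\big[Y_j(\bar s_{k+1},n+1)-Y_j(\bar s_{k+1},n)\big]\\&-\beta_k\lambda_kV_j(n)(\omega_j-J)Y_j(\bar s_{k+1},n+1).\end{aligned}\tag{24}$$

Expand (24) at $(\bar s_k,n)$, using Lemma 5(1), Lemma 5(2), and $V_j\le C/\ell_j$. The remainder is $O(\ell_j^{-2}T_{j+1}^{-1/2})$ and is supported on $O(T_{j+1})$ sites. With $g_k=\langle w_k,\psi_j(\bar s_k)\rangle$, we obtain

$$\langle U_jw_k,\Xi_k\rangle=\beta_k(\lambda_k-u_k)g_k-\beta_k\lambda_k\omega_j\langle U_jw_k,V_jY_j(\bar s_k)\rangle+O(\ell_j^{-2}).\tag{25}$$

Second, we sum the three terms of (25) over $k_j\le k<k_{j+1}$.

The function $V_jJY_j$ is $O(\ell_j^{-1}T_{j+1}^{-1/2})$, and its first derivatives are $O(\ell_j^{-2}T_{j+1}^{-1/2})$. Formula (24), with $V_jJY_j$ in place of $Y_j$, computes the difference of consecutive $g_k$. So within this range of indices,

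$$|g_k|\le C\ell_j^{-1},\qquad|g_{k+1}-g_k|\le C\ell_j^{-2}.$$

Summation by parts and (10) give

$$\Big|\sum_{k_j\le k<k_{j+1}}\beta_k(\lambda_k-u_k)g_k\Big|\le CT_{j+1}^{1/2}\big(\ell_j^{-1}+T_{j+1}\ell_j^{-2}\big)\le CT_j^{-1/10}.$$

The last terms in (25) add up to $O(T_{j+1}\ell_j^{-2})$, which obeys the same bound.

For the middle term, (20) and $\sum_nV_j(n)\le C$ give

$$\omega_j\big|\langle U_jw_k,V_jY_j(\bar s_k)\rangle\big|\le C\|A_0x_k^{(0)}\|\,(\omega_j/T_{j+1})^{1/2}.$$

By (9) and the Cauchy–Schwarz inequality, the sum of these terms over all $k$ and all $j\ge j_0$ is at most $C(\sum_{j\ge j_0}\omega_j)^{1/2}$.

Finally, we pass from $\phi_j$ to $\phi_{j+1}$ at $k=k_{j+1}$, using Lemma 5(4). For all $j\ge j_0$ we get

$$\|w_{k_j}\|\ge\langle w_{k_j},\phi_j(\bar s_{k_j})\rangle\ge1-\vartheta,\qquad\vartheta=C\sum_{i\ge j_0}T_i^{-1/40}+C\Big(\sum_{i\ge j_0}\omega_i\Big)^{1/2}.$$

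By (17), $\vartheta\to0$ as $j_0\to\infty$. Since $\|x_k^{(0)}\|$ is nonincreasing,

$$\|x_k\|\ge\|x_k^{(0)}\|\ge1-\vartheta,\quad\forall k.\tag{26}$$

Thus $\mathcal D\le2\vartheta$, and (10) gives $\|x_0\|^2\le1+C(j_0^{-2}+\vartheta)$. For large $j_0$ this proves (23).

By Lemmas 2 and 3, $Bx_k\to0$ and $Ax_k\to0$. Since $\{x_k\}$ is bounded and $\ker B=\{0\}$, it converges weakly to $0$. The sequences $\{y_k\}$ and $\{t_k\}$ differ from it by $O(\|Ax_k\|)$, and the remaining assertions follow. □

## 4. Further Study

We now return to general linear $A$ and $S$, and show that the spectral hypothesis in Theorem 6 cannot be weakened. Constants may depend on the data, the parameters, and $\|x_0\|$.

Subtracting $P_Z(x_0)$ from every iterate gives another run of the algorithm. By Lemma 2, we may therefore assume that $x_k\in Z^\perp$ for all $k$. From (5) and (6),

$$x_{k+1}=x_k-\beta_kW_kx_k,\qquad W_k=B+\lambda_kA-\lambda_k\big(\eta_kA^2+BA-\eta_kBA^2\big).\tag{27}$$

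For a bounded positive semidefinite self-adjoint operator $R$, put $p(x)=q(x)+\langle Rx,x\rangle$. We say that an operator $T$ is *$p$-bounded* if $|\langle Tx,y\rangle|^2\le Cp(x)p(y)$ for all $x,y$.

**Lemma 7.** *Let $x_0\in Z^\perp$. Suppose that $A$ or $B$ is $p$-bounded and that*

$$\liminf_{m\to\infty}\sum_{k=m}^{m^8}p(x_k)=0.\tag{28}$$

*Then $x_k\to0$.*

*Proof.* Let $\mathcal G=A+B+A^*A+R$, so that $\langle\mathcal Gx,x\rangle=p(x)$. By Lemma 2,

$$\|\mathcal G^*x\|+\|W_kx\|+\|W_k^*x\|\le C\sqrt{p(x)}.\tag{29}$$

The operators $A^2$, $BA$, $BA^2$, $A^*A$, and $R$ are $p$-bounded. Put $c_k=\beta_k$ if $A$ is $p$-bounded, and $c_k=\beta_k\lambda_k$ otherwise. Then $M_k=\beta_kW_k-c_k\mathcal G$ is $p$-bounded uniformly in $k$, and the $c_k$ lie in a compact subset of $(0,\infty)$.

Fix $m\ge2$ and put $N=m^8$. Define $v_N=x_N$ and $v_k=(I+c_k\mathcal G^*)^{-1}v_{k+1}$ for $m\le k<N$. Then $\|v_k\|^2+2c_kp(v_k)\le\|v_{k+1}\|^2$. Hence $\|v_k\|\le\|x_0\|$ and $\sum_{m\le k<N}p(v_k)\le C$. Moreover,

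$$\langle x_{k+1},v_{k+1}\rangle-\langle x_k,v_k\rangle=-\langle M_kx_k,v_k\rangle+c_k\langle x_{k+1}-x_k,\mathcal G^*v_k\rangle\le C\sqrt{p(x_k)p(v_k)}.$$

Summation gives

$$\|x_N\|^2\le\langle x_m,v_m\rangle+C\Big(\sum_{k=m}^Np(x_k)\Big)^{1/2}.\tag{30}$$

The resolvents are nonexpansive and commute with $\mathcal G^*$. So $\|\mathcal G^*v_m\|\le\|\mathcal G^*v_k\|$ for $m\le k<N$. By (29), $\|\mathcal G^*v_m\|^2\le Cm^{-8}$, and consequently $p(v_m)\le Cm^{-4}$. Using (27) and (29) once more,

$$|\langle x_m-x_0,v_m\rangle|\le\sum_{k<m}\|x_k\|\,\|W_k^*v_m\|\le C/m.$$

Since $\ker\mathcal G^*\subset Z$, the vector $x_0$ lies in the closure of the range of $\mathcal G$. The vectors $v_m$ obtained for different $m$ are bounded, and $\mathcal G^*v_m\to0$. Hence $\langle x_0,v_m\rangle\to0$.

Now (28) and (30) give $\liminf\|x_k\|=0$, and $\|x_k\|$ is nonincreasing. □

We call a monotone linear operator $T$ *angle-bounded* if $|\langle Tx,y\rangle|^2\le C\langle Tx,x\rangle\langle Ty,y\rangle$ for all $x,y$.

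**Theorem 8.** *Let $\Omega=H$, let $f=A$ be bounded, linear, and monotone, and let $S$ be linear and nonexpansive. Assume one of the following.*

1. *The spectrum of $|K|$ lies in a sparse set, where $K$ is the skew part of $A$ or of $S$.*
2. *$A$ or $I-S$ is angle-bounded.*
3. *$AS=SA$.*

*Then the sequences $\{x_k\}$, $\{y_k\}$, $\{t_k\}$ of Algorithm A converge strongly to $P_{F(S)\cap\Omega^*}(x_0)$.*

*Proof.* Since $Ax_k\to0$, it suffices to prove that $x_k\to0$ when $x_0\in Z^\perp$.

*Case 1.* Take $R=|K|$. Since $K$ is normal, its polar decomposition gives $|\langle Kx,y\rangle|^2\le\langle Rx,x\rangle\langle Ry,y\rangle$. The symmetric parts of $A$ and $B$ are $p$-bounded by the Cauchy–Schwarz inequality. Hence $A$ or $B$ is $p$-bounded.

Put $m_n=2^{2^n}$. Every $s$ in the sparse set satisfies $s\le1/m_n+s^2/\rho_n$. By the spectral theorem and Lemma 2,

$$p(x)\le\|x\|^2/m_n+Cq(x)/\rho_n.$$

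Note that $m_n^8=m_{n+3}$. The numbers $\epsilon_n=\sum_{k=m_n}^{m_{n+3}}q(x_k)$ are summable by Lemma 3, and

$$\sum_{k=m_n}^{m_{n+3}}p(x_k)\le\frac{\|x_0\|^2}{m_{n+3}}+C\frac{\epsilon_n}{\rho_{n+4}}.$$

Since $\sum\rho_n=\infty$, we have $\liminf\epsilon_n/\rho_{n+4}=0$. So (28) holds, and Lemma 7 applies.

*Case 2.* Apply Lemma 7 with $R=0$. Condition (28) follows from Lemma 3.

*Case 3.* For $s>0$, let $J_s=(I+s(A+B))^{-1}$. This operator is nonexpansive and commutes with $A$ and $S$. For $u\in H$ and $v=u-\eta_kAu$, monotonicity gives

$$\|u-\lambda_kAv\|^2\le\|u\|^2-2\lambda_k\eta_k\langle Av,Au\rangle+\lambda_k^2\|Av\|^2\le\|u\|^2+C\|Au\|^2.$$

Taking $u=J_sx_k$, we obtain $\|J_sx_{k+1}\|^2\le\|J_sx_k\|^2+C\|Ax_k\|^2$, with $C$ independent of $s$. For fixed $s$, we also have $\|x_k-J_sx_k\|\le s\|(A+B)x_k\|\to0$. Thus, for every $m$ and $s$,

$$\lim_k\|x_k\|^2\le\|J_sx_m\|^2+C\sum_{k\ge m}\|Ax_k\|^2.\tag{31}$$

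If $(A+B)^*y=0$, then $\langle Ay,y\rangle=\langle By,y\rangle=0$. This gives $By=B^*y=0$, and then $A^*y=Ay=0$. Hence the closure of the range of $A+B$ contains $Z^\perp$. Since $\|J_s(A+B)\|\le2/s$, it follows that $J_sx_m\to0$ as $s\to\infty$. In (31), let first $s\to\infty$ and then $m\to\infty$. □

Theorems 6 and 8 together give the exact condition.

**Theorem 9.** *Fix admissible parameters $\gamma,\delta,\{\alpha_k\}$. For a compact set $\Sigma\subset[0,\infty)$, the following are equivalent.*

1. *$\sum_n\min\{s\in\Sigma\cup\{1\}\mid s\ge2^{-2^n}\}=\infty$.*
2. *On every real Hilbert space, with $\Omega=H$, Algorithm A converges strongly from every starting point, for every linear nonexpansive $S$ and every bounded linear monotone $f$ such that $|f-f^*|/2$ has spectrum in $\Sigma$.*

Algorithm B of [2] has two further parameters, $\theta>1$ and $\eta_{-1}>0$. It sets $\tau_k=\min\{\theta\eta_{k-1},1\}$ and $\eta_k=\gamma^{n_k}\tau_k$. In our setting,

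$$y_k=x_k-\tau_kAx_k,\qquad z_k=x_k-\eta_k\tau_kAx_k,$$

where $n_k\ge0$ is the least integer for which the inequality in (5) holds. The update (3) is unchanged.

**Theorem 10.** *Theorems 6, 8, and 9 also hold for Algorithm B, for all $\theta>1$ and $\eta_{-1}>0$.*

*Proof.* If $n_k=0$, then $\eta_k\ge\min\{\eta_{k-1},1\}$. If $n_k\ge1$, then $\eta_k\ge\eta_k\tau_k>\gamma(1-\delta)/L$. So $\eta_k\tau_k$ is bounded away from zero. The proofs of Lemmas 3 and 7 and of Theorem 8 therefore apply with $\eta_k\tau_k$ in place of $\eta_k$.

For skew $A$ we have $n_k=0$. Hence $\tau_k=1$ from some index $k_*$ on, where $k_*$ depends only on $\theta$ and $\eta_{-1}$. From that index the two algorithms use the same rule.

Take the starting point of Theorem 6, with $T_{j_0}\ge k_*$. By (22), $S^nw_0=\phi_{j_0}(6T_{j_0}+n)$ for $0\le n\le k_*$. By statements 1 and 3 of Lemma 5, $M$ annihilates these vectors. So in both algorithms $A_0x_k^{(0)}=0$ for $k\le k_*$, and the components $x_k^{(0)}$ agree up to that index.

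By (11), the values $x_k^{(1)}(0)$ and $x_k^{(2)}(0)$ agree in the two algorithms for all $k$. Together with $x_k^{(0)}$, these values determine $\lambda_k$ for $k\ge k_*$. Hence the components $x_k^{(0)}$ agree for all $k$. Thus (26) persists and the algorithm never stops. The rest of the proof of Theorem 6 is unchanged. □

## 5. Conclusions

The weak convergence theorems of [2] cannot be improved to strong convergence, even for an unconstrained problem with a compact skew operator and a shift. For unconstrained bounded linear data, divergence of the series in Theorem 9 is the exact condition on a spectral set that guarantees strong convergence.

Two limits of these results should be noted. The starting point in Theorem 6 comes from a fixed point argument and depends on the parameters. Also, Theorem 9 concerns all operators with spectrum in a given set, with arbitrary multiplicities. We have not characterized the individual operators $f$ for which convergence is strong for every $S$.
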